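\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}
\newcommand{\T}{\mathrm{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\mix}{mix}
\begin{document}

\title{Sensorless Adaptive Vibration Suppression in Two-Mass Systems:
A Short Convergence Proof under Finite Excitation
with Filter Transients Neglected}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This study revisits the main theorem of Glushchenko and Lastochkin on
sensorless adaptive control of two-mass systems: under finite excitation (FE),
the observation, tracking and controller parameter errors converge to zero
exponentially. The theorem concerns a load torque produced by a known exosystem
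with bounded modes, and it neglects the decaying filter transients in the
regression equations. In the same setting and for the same controller, we:
({\it i}) give a short self-contained proof, in which two scalar inequalities
replace three Lyapunov functions and the Kalman--Yakubovich--Popov lemma,
({\it ii}) obtain an explicit rate and remove one excitation condition and one
restriction on the adaptive gains, ({\it iii}) show by an example that the
conclusion can fail if the transients are kept. The input, output and reference
are not assumed to be bounded on the half-line.
\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{motor} that drives its load through an elastic shaft is prone
to torsional vibration. A PI speed controller can damp this vibration when it is
supplemented with feedbacks from the load speed and the shaft torque
\cite{SO07}. These signals are seldom measured, and the appropriate gains depend
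on uncertain mechanical constants. States and parameters must then be estimated
together, for instance by an extended Kalman filter \cite{SO12}.

Adaptive observers offer another route. The filters of Kreisselmeier \cite{K77}
reduce the problem to a linear regression, and dynamic regressor extension and
mixing (DREM) \cite{ABOP17,OAPAB21} makes its regressor scalar. In \cite{GLP22}
such a regression was combined with an adaptive gain that grows with the signals
of the loop. Observers of physical states were built on scalar regressions in
\cite{GL22} and, in the presence of disturbances, in \cite{GLobs}. Glushchenko
and Lastochkin \cite{GL} assembled these tools into a controller for two-mass
systems. Their main result \cite[Theorem~2]{GL} is the exponential convergence
of the closed-loop errors under FE. Theirs is the only proof we know of, and two
features make it laborious to verify:
\begin{enumerate}
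\item[\textbf{D1}] it uses three Lyapunov functions, an auxiliary vectorized
differential equation, and two Riccati equations obtained from the corollary of
the Kalman--Yakubovich--Popov lemma that also serves in \cite{GLP22,GL22};
\item[\textbf{D2}] its regression equations are imported from \cite{GLobs} and
its supplement, and are written as exact although they omit decaying transients.
\end{enumerate}

The present study contributes the following.
\begin{enumerate}
\item[\textbf{C1}] Theorems 1 and 2 of \cite{GL}, together with the regression
equations behind them, are proved from first principles. We work under the
hypotheses of \cite{GL}, including its omission of the transients, and use no
Lyapunov function.
\item[\textbf{C2}] In that setting, every rate below the least of the constant
adaptive gain $\gamma_1$ and the stability margins of the observer and the ideal
loop is guaranteed. The excitation condition on the exosystem and the
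plant-dependent lower bound on $\gamma_1$, both imposed in \cite{GL}, are not
needed.
\item[\textbf{C3}] An example shows that the theorem is false when the
transients are kept, however late the identification starts.
\end{enumerate}

The argument is as follows. Once adaptation is on, each parameter error is a
constant multiple of $e^{-\gamma_1t-\gamma_0W(t)}$, where $W$ is the integral of
the signal-dependent part of its adaptive gain. Every signal that multiplies
this error is at most a constant times either $1+\dot W$ or $\sqrt{1+W}$. Both
are absorbed by the exponential, because
\[
\int \dot We^{-\gamma_0W}dt\le\frac1{\gamma_0},\qquad
\sup_{W\ge0}\sqrt{1+W}\,e^{-\gamma_0W}<\infty .
\]
What remains is a cascade of two stable linear systems.

The controller and all its algebraic parametrizations are those of \cite{GL}.
The form of the adaptive gain comes from \cite{GLP22}, and the filter that
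removes the disturbance goes back to Nikiforov \cite{N04}. Solving the scalar
error equation explicitly is standard for DREM \cite{ABOP17,OAPAB21}, and
cascade arguments are classical \cite{Khalil}. What we add is the use of this
explicit solution to bound the products of parameter errors and possibly
unbounded signals.

Section II states the problem. Section III describes the controller and gives
the theorems, which are proved in the Appendices. Section IV contains the
example, and Section V concludes.

\textbf{Notation and Definitions.} The initial time is $0$. External signals are
measurable and locally bounded. $\|\cdot\|$ is the Euclidean norm or the induced
matrix norm, $\hat v$ is an estimate of $v$, and $\tilde v=\hat v-v$. A transfer
function in $s$ acts on a signal with zero initial state. The stability margin
of a Hurwitz matrix is $\alpha(A)=-\max_i\operatorname{Re}\lambda_i(A)$.
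Constants, including those in $O(\cdot)$, may depend on the solution under
consideration.

\textbf{Definition 1.} \emph{A signal $f$ is finitely exciting
($f\in\mathrm{FE}$) on $[t_1,t_2]$ if $\int_{t_1}^{t_2}ff^\T dt$ is positive
definite, that is, if no constant $a\ne0$ gives $a^\T f=0$ almost everywhere on
$[t_1,t_2]$.}

We write the mixing step of DREM as $\mix(R,S)=(\det R,\ \adj\{R\}S)$. Since
$\adj\{R\}R=(\det R)I$,
\begin{equation}\label{mix}
S=Rv\quad\Longrightarrow\quad \mix(R,S)=(\det R,\ (\det R)\,v).
\end{equation}
If $A$ is Hurwitz and $0<\lambda<\alpha(A)$, then $\|e^{At}\|\le Ce^{-\lambda t}$
for $t\ge0$, so variation of constants gives
\begin{equation}\label{lin}
\dot z=Az+f,\quad \int_{t_1}^\infty e^{\lambda t}\|f\|\,dt<\infty
\quad\Longrightarrow\quad z=O(e^{-\lambda t}).
\end{equation}

\section{Problem statement}
The two-mass system is
\begin{equation}\label{plant}
\theta_1\dot x_{1p}=u-x_{3p},\qquad
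\theta_2\dot x_{2p}=x_{3p}-\delta,\qquad
\theta_3\dot x_{3p}=x_{1p}-x_{2p},\qquad y=x_{1p}.
\end{equation}
The state $x_p$ consists of the motor speed, the load speed and the shaft
torque. The motor torque $u$ and the output $y$ are measured. The load torque
$\delta$ and the constants $\theta_1,\theta_2,\theta_3>0$ are unknown.

\textbf{Assumption 1.} \emph{$\delta(t)=g^\T(t)x_{\delta0}$, where
$x_{\delta0}\in\mathbb R^{n_\delta}$ is unknown,
$g^\T(t)=h_\delta^\T e^{\mathcal A_\delta t}$ is bounded for $t\ge0$, and the
pair $(h_\delta^\T,\mathcal A_\delta)$ is known and observable.}

In \cite{GL} the bound on $g$ is imposed through the inequality that defines the
constant $c$ in Theorem 1.

For a reference $r$, let $e_I(t)=\int_0^t(r-y)\,d\tau$ and $x=\col(e_I,x_p)$.
Then \eqref{plant} takes the form
\begin{equation}\label{aug}
\dot x=\mathcal A(\theta)x+\mathcal B(\theta)u+\mathcal D(\theta)\delta
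+\col(r,0,0,0).
\end{equation}

\textbf{Assumption 2.} \emph{There is an ideal law $u=\kappa^\T x$,
$\kappa=\kappa(\theta)$, for which
$A_{ref}=\mathcal A+\mathcal B\kappa^\T$ is Hurwitz.}

\textbf{Assumption 3.} \emph{There are known mappings $\mathcal T_{\mathcal G}$
and $\mathcal T_{\mathcal S}$ such that, for every $m>0$,}
\[
\mathcal T_{\mathcal S}(m,m\theta)=\mathcal T_{\mathcal G}(m,m\theta)\,\kappa,
\qquad \det\mathcal T_{\mathcal G}(m,m\theta)\ne0 .
\]

This follows from \cite[Assumption~3]{GL}, where the two values are
$\Pi_\kappa(m)\mathcal G(\theta)\kappa$ and $\Pi_\kappa(m)\mathcal G(\theta)$
with nonsingular $\Pi_\kappa(m)$ and $\mathcal G(\theta)$.

\textbf{Goal.} Let $x^*$ be a solution of \eqref{aug} under the ideal law, and
put $e_{ref}=x-x^*$. For the adaptive law
\begin{equation}\label{control}
u=\hat\kappa^\T\hat x,\qquad \hat x=\col(e_I,y,\hat x_{2p},\hat x_{3p}),
\end{equation}
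we are to show that $\zeta=\col(\tilde x_p,e_{ref},\tilde\kappa)$ converges to
zero exponentially. The proofs apply without change to
$\hat x=\col(e_I,\hat x_p)$.

\section{Main result}
Put $b=(\theta_1\theta_2\theta_3)^{-1}$ and
\[
T_I=\begin{bmatrix}1&0&0\\-\theta_1/\theta_2&0&\theta_1\theta_3\\
0&-\theta_1&0\end{bmatrix},\qquad
A_0=\begin{bmatrix}0&1&0\\0&0&1\\0&0&0\end{bmatrix},\qquad
C_0=\begin{bmatrix}1\\0\\0\end{bmatrix},
\]
\[
\psi=\col\bigl(0,\,-(\theta_1+\theta_2)b,\,0,\,\theta_1^{-1},\,0,\,b\bigr),
\qquad \psi_d=\col(0,0,-b),\qquad \eta=\col(\psi,\psi_d).
\]
Substituting $x_p=T_I\xi$ into \eqref{plant} gives the observer canonical form
\begin{equation}\label{canon}
\dot\xi=A_0\xi+\phi^\T(y,u,\delta)\,\eta,\qquad y=C_0^\T\xi ,
\end{equation}
where the matrix $\phi^\T$ is defined by
$\phi^\T(y,u,\delta)\,a=\col(a_4u,\ a_2y,\ a_6u+a_9\delta)$ for
$a\in\mathbb R^9$.

Choose $k_1>0$ and Hurwitz matrices $A_K=A_0-KC_0^\T$ and
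$G\in\mathbb R^{n_\delta\times n_\delta}$. Let $d_K$, $d_G$, $d_\delta$ be the
characteristic polynomials of $A_K$, $G$, $\mathcal A_\delta$. In transfer
function form (see Remark 2), the filters of \cite{GL} are
\begin{equation}\label{filters}
\begin{gathered}
\bar q=\frac{s^3}{d_K}y,\qquad
\omega=\frac1{d_K}\col(s^2y,\,sy,\,y,\,s^2u,\,su,\,u),\qquad
g_f=\frac1{d_K}g,\\
\bar\varphi=\frac{s\,d_\delta}{d_G}\omega,\qquad
\bar\varphi_f=\frac1{s+k_1}\bar\varphi=\cF\omega,\qquad
\cF=\frac{s\,d_\delta}{(s+k_1)d_G}.
\end{gathered}
\end{equation}

\textbf{Lemma 1.} \emph{Under Assumption 1, for every input $u$,}
\begin{equation}\label{reg}
\bar q=\omega^\T\psi-b\,g_f^\T x_{\delta0}+\epsilon_0,\qquad
\cF\bar q=\bar\varphi_f^\T\psi+\epsilon_1 .
\end{equation}
\emph{The transients $\epsilon_0,\epsilon_1$ do not depend on $u$, decay
exponentially, and vanish identically if $x_p(0)=0$ and $x_{\delta0}=0$.}

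\emph{The proof is in Appendix A.}

\medskip
Next, \eqref{reg} is converted into scalar regressions. Fix $\sigma>0$, a
starting time $t_\epsilon>0$ and, as in \cite{GLobs}, an amplifier
$k(t)\ge k_{\min}>0$. Write
\[
\langle f_1,f_2\rangle(t)=\int_{t_\epsilon}^t e^{-\sigma(\tau-t_\epsilon)}
f_1(\tau)f_2^\T(\tau)\,d\tau ,
\]
with the value zero for $t\le t_\epsilon$. The controller computes
\begin{align}
(\Delta,\cY)&=k\cdot\mix\bigl(\langle\bar\varphi_f,\bar\varphi_f\rangle,\
\langle\bar\varphi_f,\cF\bar q\rangle\bigr),\label{drem1}\\
(\cM_{x_{\delta0}},\cY_{x_{\delta0}})&=\mix\bigl(\langle\mu,\mu\rangle,\
\langle\mu,\ \Delta^2\bar q-\Delta\,\omega^\T\cY\rangle\bigr),
\qquad \mu=-\Delta\cY_6\,g_f,\label{drem2}
\end{align}
and then, by algebraic operations only,
\begin{equation}\label{alg}
\begin{aligned}
(\cM_\eta,\cY_\eta)&=\bigl(\Delta,\ \col(\cY,0,0,-\cY_6)\bigr),&
(m,Y)&=\det\mathcal R\cdot\mix(\mathcal R,\mathcal W),\\
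(\cM_{T_I},\cY_{T_I})&=\mix(\mathcal P,\mathcal Q),&
(\cM_\kappa,\cY_\kappa)&=\mix\bigl(\mathcal T_{\mathcal G}(m,Y),
\mathcal T_{\mathcal S}(m,Y)\bigr),
\end{aligned}
\end{equation}
where
\[
\chi=-\Delta\cY_6-\cY_2\cY_4,\qquad
\mathcal R=\diag(\cY_4,\ \cY_4\cY_6,\ \chi),\qquad
\mathcal W=\col(\Delta,\ \chi,\ \cY_4^2),
\]
\[
\mathcal P=\diag(m,\ m^2Y_2,\ m),\qquad
\mathcal Q=\begin{bmatrix}m&0&0\\-m^2Y_1&0&Y_1Y_2Y_3\\0&-Y_1&0\end{bmatrix}.
\]

\textbf{Convention (transients neglected).} \emph{The terms $\epsilon_1$ and
$\epsilon_0$ are deleted from the integrands of \eqref{drem1} and \eqref{drem2}.
That is, $\cF\bar q$ and $\bar q$ are replaced there by $\cF\bar q-\epsilon_1$
and $\bar q-\epsilon_0$.}

This is the convention under which \cite{GL} works. Its Lemma 1 treats the
regression as exact once $t_\epsilon$ is ``sufficiently large'', and
\cite[Section~IV]{GL} and \cite[Remark~2]{GLobs} explain that the waiting time
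serves to let the transient decay. Section IV below shows that the main theorem
cannot be read in any way that keeps these terms.

\textbf{Lemma 2.} \emph{Let Assumption 1 and the Convention hold, and also
Assumption 3 in the case $v=\kappa$.}
\begin{enumerate}
\item[1)] \emph{Whenever $\Delta(t)>0$, each
$v\in\{\eta,x_{\delta0},T_I,\kappa\}$ satisfies $\cY_v(t)=\cM_v(t)v$ with
$\cM_v(t)\ne0$.}
\item[2)] \emph{If $\bar\varphi\in\mathrm{FE}$ on $[t_\epsilon,t_e]$, then
$\Delta_{\min}:=\inf_{t\ge t_e}\Delta(t)>0$.}
\end{enumerate}

\emph{The proof is in Appendix A.}

\medskip
The four identification laws of \cite{GL} share one form. With constants
$\gamma_0,\gamma_1>0$, a threshold $\rho\ge0$, and signals $w_v\ge0$ specified
below,
\begin{equation}\label{law}
\dot{\hat v}=-\gamma_v\cM_v(\cM_v\hat v-\cY_v),\qquad
\gamma_v=\begin{cases}
(\gamma_1+\gamma_0w_v)/\cM_v^2,&\Delta\ge\rho\text{ and }\Delta>0,\\
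0,&\text{otherwise.}\end{cases}
\end{equation}
By Lemma 2 the regressor cancels, and \eqref{law} becomes
\begin{equation}\label{err}
\dot{\tilde v}=-\iota(t)\,(\gamma_1+\gamma_0w_v)\,\tilde v ,
\end{equation}
where $\iota$ indicates the first case of \eqref{law}. Solutions may be taken in
the sense of Filippov, which only allows $\iota\in[0,1]$ on the switching set.
With \eqref{err} in place of \eqref{law}, the right-hand side of the whole
system is measurable and locally bounded. Hence solutions exist locally and can
be continued as long as they stay bounded \cite[\S7]{Fil}.

Equation \eqref{err} shows that $\|\tilde v\|$ never increases. If
$\rho<\Delta_{\min}$, then $\iota=1$ for $t\ge t_e$. For locally bounded $w_v$,
integration then gives
\begin{equation}\label{sol}
\|\tilde v(t)\|=C_v\,e^{-\gamma_1t-\gamma_0W_v(t)},\qquad
W_v(t)=\int_{t_e}^tw_v\,d\tau,\qquad t\ge t_e,
\end{equation}
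with $C_v=e^{\gamma_1t_e}\|\tilde v(t_e)\|$. Therefore, for
$0<\lambda<\gamma_1$,
\begin{equation}\label{key}
\int_{t_e}^\infty e^{\lambda t}(1+w_v)\|\tilde v\|\,dt
\le C_v\int_{t_e}^\infty\Bigl(e^{-(\gamma_1-\lambda)t}
+\dot W_ve^{-\gamma_0W_v}\Bigr)dt
\le C_v\Bigl(\frac1{\gamma_1-\lambda}+\frac1{\gamma_0}\Bigr).
\end{equation}
This bound holds however fast $w_v$ grows.

\subsection{States Observation}
The observer is
\begin{equation}\label{obs}
\hat x_p=\hat T_I\hat\xi,\qquad
\dot{\hat\xi}=A_0\hat\xi+\hat\phi^\T\hat\eta+L(y-C_0^\T\hat\xi),\qquad
\hat\phi=\phi(y,u,g^\T\hat x_{\delta0}),
\end{equation}
where $A_L=A_0-LC_0^\T$ is Hurwitz. Its parameters follow \eqref{law} with
\begin{equation}\label{weights}
w_\eta=\lambda_{\max}(\hat\phi\hat\phi^\T)=\|\hat\phi\|^2,\qquad
w_{x_{\delta0}}=0,\qquad
w_{T_I}=\lambda_{\max}\bigl(\dot{\hat\xi}\hat\xi^\T\otimes I_3\bigr)
=\max\{0,\hat\xi^\T\dot{\hat\xi}\}.
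\end{equation}
The last equality holds because $\dot{\hat\xi}\hat\xi^\T$ has the eigenvalues
$0$, $0$ and $\hat\xi^\T\dot{\hat\xi}$.

\textbf{Theorem 1.} \emph{Let Assumption 1 and the Convention hold, and let $u$
be any locally bounded input. Suppose that $\bar\varphi\in\mathrm{FE}$ on
$[t_\epsilon,t_e]$, $\gamma_0,\gamma_1>0$ and $0\le\rho<\Delta_{\min}$. Then,
for the observer \eqref{law}, \eqref{obs}, \eqref{weights}, the error
$\zeta_o=\col(\tilde x_p,\tilde\eta,\tilde x_{\delta0},
\operatorname{vec}\tilde T_I)$ satisfies:}
\begin{enumerate}
\item[1)] \emph{$\zeta_o$ is bounded on $[0,t_e]$;}
\item[2)] \emph{$\zeta_o=O(e^{-\lambda t})$ for every
$0<\lambda<\min\{\gamma_1,\alpha(A_L)\}$.}
\end{enumerate}

\emph{The proof is in Appendix B.}

\subsection{Controller Parameters Identification}
The estimate $\hat\kappa$ follows \eqref{law} with
\begin{equation}\label{wk}
w_\kappa=\lambda_{\max}(\hat x\hat x^\T)=\|\hat x\|^2 .
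\end{equation}
The next statement contains \cite[Theorem~2]{GL}.

\textbf{Theorem 2.} \emph{Let Assumptions 1--3 and the Convention hold, let $r$
be locally bounded, and let $\gamma_0,\gamma_1>0$. Then every solution of the
closed loop \eqref{aug}, \eqref{control}, \eqref{law}, \eqref{obs}--\eqref{wk}
extends to $[0,\infty)$. If $\bar\varphi\in\mathrm{FE}$ on $[t_\epsilon,t_e]$
and $0\le\rho<\Delta_{\min}$, then:}
\begin{enumerate}
\item[1)] \emph{$\zeta$ is bounded on $[0,t_e]$;}
\item[2)] \emph{$\zeta=O(e^{-\lambda t})$ for every
$0<\lambda<\min\{\gamma_1,\alpha(A_L),\alpha(A_{ref})\}$.}
\end{enumerate}

\emph{The proof is in Appendix C.}

\medskip
\textbf{Remark 1.} \emph{In \cite{GL} it is also required that
$g^\T\otimes I_3\in\mathrm{FE}$ and that
$\gamma_1>c\ge\gamma_0b^2\sup_t\|g\|^2$, where $b$ is unknown. Neither condition
is used here. The rate bounds derived there tend to zero with $\gamma_0$. In
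Theorem 2 only the constant in $O(\cdot)$ depends on $\gamma_0$.}

\textbf{Remark 2.} \emph{To see that the controller above is that of \cite{GL},
we use, in this remark only, the symbols of its Lemmas 1 and 2. The identity
$C_0^\T(sI-A_K)^{-1}=[s^2\ \ s\ \ 1]/d_K$ gives}
\[
y-C_0^\T z=\bar q,\qquad C_0^\T[\Omega\ \ P]=\omega^\T,\qquad
C_0^\T V(I\otimes\cY_{\psi_d})=-\cY_6\,g_f^\T .
\]
\emph{With $E(s)=s(sI-G)^{-1}l$, the other filters satisfy
$[N\ \ H]=-E\omega^\T$ and $F+ly=E\bar q$. The definition of $\beta$ makes
$G+l\beta^\T$ similar to $\mathcal A_\delta$, so
$s-\beta^\T E=s\,d_\delta/d_G$. Hence $\bar\varphi$ is the same signal in both
papers, and $\varphi,q,V_f,p_f$ are the four integrals in
\eqref{drem1}--\eqref{drem2}. Our $(m,Y)$ is $(\cM_\theta,\cY_\theta)$. We have
corrected three misprints: the missing $r$ in the augmented model, the sign of
$L$ in $A_L$, and $\Delta$ in place of $\cM_\theta$ in the regression for
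$\kappa$.}

\section{Analytical example}
We now show that the Convention cannot be removed. Take the pole placement law
of \cite{GL}, for which $A_{ref}$ has the characteristic polynomial
$(s^2+2\xi_d\omega_ds+\omega_d^2)^2$ with $\xi_d,\omega_d>0$. Its integral gain
is $\kappa_1(\theta)=\theta_1\theta_2\theta_3\omega_d^4$.

\textbf{Proposition 1.} \emph{Let \eqref{drem1} and \eqref{drem2} be used as
written, with the transients kept. For any tuning, and in particular any
$t_\epsilon$, there is a closed-loop solution with bounded $r$, $\delta=0$ and
arbitrarily small $x_p(0)$, along which $\bar\varphi\in\mathrm{FE}$ on every
interval and $\tilde\kappa$ is a nonzero constant.}

\emph{Proof.} Let $x_{\delta0}=0$, $u=\sin t$ and $y=(1-\cos\sqrt2\,t)/2$. For
$c>0$ put
\[
\theta^c=\col(c,\ c,\ 1/c),\qquad
x_p^c=\col(y,\ \ y+\ddot y-\dot u/c,\ \ u-c\dot y).
\]
Since $\ddot u=-u$ and $\dddot y=-2\dot y$, the function $x_p^c$ solves
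\eqref{plant} with $\theta=\theta^c$. Its initial value is $\col(0,1-1/c,0)$.

First take $c=1$. The plant starts at rest, so $\epsilon_0=\epsilon_1=0$ and
\eqref{err} is exact. Define $e_I$ by $\kappa^\T(\theta^1)\col(e_I,x_p^1)=u$.
Then $e_I(0)=0$, and $r=\dot e_I+y$ is bounded. Start all estimates at their
true values. By \eqref{err}, \eqref{canon} and \eqref{obs} they remain exact, so
we have a closed-loop solution with $\hat\kappa\equiv\kappa(\theta^1)$.

The controller sees only $r$, $y$ and $u$. The same controller signals, together
with $x_p^c$, therefore form a closed-loop solution for the plant $\theta^c$.
For that plant $\tilde\kappa_1\equiv(1-c)\omega_d^4$, and we may take $c\ne1$ as
close to $1$ as we wish.

It remains to check FE. If $a^\T\bar\varphi$ vanishes on an interval, it
vanishes for all $t>0$ by analyticity. Laplace transformation of
\eqref{filters} then gives
\[
\frac{a_1s^2+a_2s+a_3}{s(s^2+2)}+\frac{a_4s^2+a_5s+a_6}{s^2+1}=0 .
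\]
The first numerator must vanish at $0$ and $\pm i\sqrt2$, so it is zero. Then so
is the second, and $a=0$. \hfill$\blacksquare$

\section{Conclusion}
Under finite excitation, and with the filter transients neglected as in
\cite{GL}, exponential convergence of the adaptive two-mass loop follows from
the explicit solution \eqref{sol} and two applications of variation of
constants. With the transients kept, FE of $\bar\varphi$ does not identify the
plant. A theorem for that case needs a different excitation hypothesis. A
natural starting point is to add the free responses to the regressor, as is done
for disturbance-free plants in \cite{GLP22,GL22}.

\appendices
\section{Proofs of Lemmas 1 and 2}
\textbf{Lemma 1.} In \eqref{canon} write $A_0\xi=A_K\xi+Ky$ and apply variation
of constants. Because
\[
C_0^\T(sI-A_K)^{-1}=[s^2\ \ s\ \ 1]/d_K,\qquad [s^2\ \ s\ \ 1]K=d_K-s^3,
\]
the resulting formula for $y$ is the first equation of \eqref{reg}, with
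$\epsilon_0=C_0^\T e^{A_Kt}\xi(0)$. Applying $\cF$ gives the second, with
$\epsilon_1=\cF(\epsilon_0-b\,d_K^{-1}\delta)$. The factor $d_\delta$ of $\cF$
cancels the poles of $\delta$. So the Laplace transform of $\epsilon_1$ is
strictly proper with the Hurwitz denominator $(s+k_1)d_Gd_K$, and $\epsilon_1$
decays exponentially. Both transients are linear in $(\xi(0),x_{\delta0})$ and
do not involve $u$. \hfill$\blacksquare$

\medskip
\textbf{Lemma 2.} 1) Under the Convention, the second integral in \eqref{drem1}
equals $\langle\bar\varphi_f,\bar\varphi_f\rangle\psi$. By \eqref{mix},
$\cY=\Delta\psi$ for all $t$, and so $\cY_\eta=\Delta\eta$.

Let $\Delta(t)>0$. Then $\chi=\Delta^2b\theta_2/\theta_1$, and
\[
\mathcal R=\theta_1^{-1}\diag(\Delta,\ \Delta^2b,\ \Delta^2b\theta_2)
\]
is nonsingular with $\mathcal R\theta=\mathcal W$. Hence
$m=(\det\mathcal R)^2>0$ and $Y=m\theta$. It follows that
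$\mathcal P=\diag(m,m^3\theta_2,m)$ is nonsingular and
$\mathcal PT_I=\mathcal Q$. Now \eqref{mix} gives the claim for $T_I$ and, with
Assumption 3, for $\kappa$.

For $x_{\delta0}$, note that $\mu=-\Delta^2b\,g_f$. By \eqref{reg} and the
Convention, the second integral in \eqref{drem2} equals
$\langle\mu,\mu\rangle x_{\delta0}$. It remains to show that
$\langle\mu,\mu\rangle(t)$ is nonsingular. Since
$\det\langle\bar\varphi_f,\bar\varphi_f\rangle$ is continuous, $\Delta>0$ on
some open interval $J\subset(t_\epsilon,t)$. If
$\langle\mu,\mu\rangle(t)\,a=0$, then $a^\T g_f=0$ on $J$. Applying $d_K(d/dt)$
gives $a^\T g=0$ on $J$, and observability yields $a=0$.

2) If $a^\T\bar\varphi_f=0$ on $[t_\epsilon,t_e]$, then
$a^\T\bar\varphi=a^\T(\dot{\bar\varphi}_f+k_1\bar\varphi_f)=0$ almost everywhere
there, so $a=0$. Thus $\langle\bar\varphi_f,\bar\varphi_f\rangle(t_e)$ is
positive definite. This Gram matrix is nondecreasing in $t$, so
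$\Delta(t)\ge k_{\min}\det\langle\bar\varphi_f,\bar\varphi_f\rangle(t_e)>0$ for
$t\ge t_e$. \hfill$\blacksquare$

\section{Proof of Theorem 1}
\textbf{Step 1.} By \eqref{err} the parameter estimates are bounded. Hence $\xi$
and $\hat\xi$ solve linear equations with locally bounded forcing. So
$\zeta_o$, $\dot{\hat\xi}$ and the signals \eqref{weights} are bounded on
bounded intervals. This proves 1) and justifies \eqref{sol} and \eqref{key}.

\textbf{Step 2.} By \eqref{sol} the parameter errors are $O(e^{-\gamma_1t})$. It
remains to bound the two terms of
$\tilde x_p=T_I\tilde\xi+\tilde T_I\hat\xi$. Subtracting \eqref{canon} from
\eqref{obs} gives
\[
\dot{\tilde\xi}=A_L\tilde\xi+\hat\phi^\T\tilde\eta+\psi_d\,g^\T\tilde x_{\delta0}.
\]
Here $\|\hat\phi\|\le1+w_\eta$ and $g$ is bounded. By \eqref{key} the forcing
satisfies the hypothesis of \eqref{lin}, so $\tilde\xi=O(e^{-\lambda t})$.

For the second term,
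$\frac{d}{dt}\|\hat\xi\|^2=2\hat\xi^\T\dot{\hat\xi}\le2w_{T_I}$, so
$\|\hat\xi(t)\|^2\le\|\hat\xi(t_e)\|^2+2W_{T_I}(t)$ for $t\ge t_e$. By
\eqref{sol},
\[
\|\tilde T_I\hat\xi\|\le C_{T_I}e^{-\gamma_1t}\,
\sup_{W\ge0}e^{-\gamma_0W}\sqrt{\|\hat\xi(t_e)\|^2+2W}=O(e^{-\gamma_1t}).
\]
This proves 2). \hfill$\blacksquare$

\section{Proof of Theorem 2}
\textbf{Step 1.} By \eqref{err}, all four parameter estimates are bounded on the
interval of existence. With these estimates regarded as coefficients,
\eqref{aug}, \eqref{control} and \eqref{obs} form a linear system in
$(x,\hat\xi)$ with bounded coefficients and locally bounded forcing. So
$(x,\hat\xi)$ cannot escape in finite time. Neither can the remaining states,
which are obtained from locally bounded signals by linear filtering and
successive integration. Hence the solution extends to $[0,\infty)$, and $u$,
$w_\kappa$ and $\zeta$ are locally bounded. This proves 1), and Theorem 1
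applies to this $u$.

\textbf{Step 2.} By \eqref{sol}, $\tilde\kappa=O(e^{-\gamma_1t})$. Choose
$\lambda'$ with $\lambda<\lambda'<\min\{\gamma_1,\alpha(A_L)\}$. Theorem 1 gives
$\|\hat x-x\|\le\|\tilde x_p\|=O(e^{-\lambda't})$. Since
$u=\kappa^\T x+\hat x^\T\tilde\kappa+\kappa^\T(\hat x-x)$,
\[
\dot e_{ref}=A_{ref}e_{ref}+\mathcal B\,\hat x^\T\tilde\kappa
+\mathcal B\kappa^\T(\hat x-x).
\]
Both forcing terms are integrable against $e^{\lambda t}$: the first by
\eqref{key}, because $\|\hat x\|\le1+w_\kappa$, and the second because
$\lambda'>\lambda$. By \eqref{lin}, $e_{ref}=O(e^{-\lambda t})$, which proves
2). \hfill$\blacksquare$

\end{document}
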